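# Errors, Erasures, and Network Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Speed limits for noisy networks are usually derived from the wiring diagram and the link capacities. We ask how much this information leaves undecided in the simplest task, sending one bit. If links erase symbols, the delay is a first-passage time. If links of the same capacities flip symbols, the delay can be far larger. We construct directed networks of size $n$ in which erasure links need constant time but binary symmetric links need time $n^{\Omega(1)}$. For undirected networks, we show that the worst ratio of the two delays lies between $2^{\Omega(\sqrt{\log n})}$ and $2^{O(\sqrt{\log n\log\log n})}$.

Both lower bounds hold against all protocols, and both use links whose capacities tend to zero as $n$ grows. Consequently, no function of topology and capacities predicts delay within a polylogarithmic factor for both kinds of noise, even when every link is bidirectional.

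## I. Introduction

A nervous system or a sensor network must move information across many unreliable links before it can act. Marla, Varshney, Shah, Prakash, and Gale [1] estimate the time this takes from anatomical connectivity and the Shannon capacities of synapses. They assume that a message is pipelined along one route, which leads to their bottleneck distance. Other bounds on computation time also start from a graph with one number on each link [2], [3].

For throughput, one number per link is enough: networks of independent channels with equal capacities have equal capacity regions [4]. To test the same principle for delay, compare two networks with the same graph and capacities. Links erase symbols in the first and flip symbols in the second. Relays may use any routes and any codes. In the first network flooding is optimal, and the delay is a first-passage time $d_F$. The information-percolation bound of Evans and Schulman [5] and Polyanskiy and Wu [6] shows that the delay $d^*$ of the second network is no smaller.

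**Question I.1.** Can coding make errors nearly as fast as erasures in every network?

**Question I.2.** Does it matter whether links conduct both ways, like gap junctions, or one way, like chemical synapses?

Earlier results point toward a positive answer to the first question. A bit can cross a line of identical noisy links at constant speed [7], [8], so $d^*=O(d_F)$ when capacities are bounded away from zero. Recent work studies that speed more precisely [9], [10]. On a fixed graph, the best one-bit error exponent is a maximum flow [11], although this limit hides the dependence on network size. We know of no earlier example in which $d^*/d_F$ is unbounded.

We show that the answer is negative, and we determine the scale of the failure. Let $\rho_{\rm dir}(n)$ and $\rho_{\rm und}(n)$ be the suprema of $d^*/d_F$, for one-bit messages and binary symmetric links, over directed and undirected networks with at most $n$ nodes and links in total. Then

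$$\rho_{\rm dir}(n)=n^{\Theta(1)},\qquad 2^{\Omega(\sqrt{\log n})}\le \rho_{\rm und}(n)\le 2^{O(\sqrt{\log n\log\log n})}.$$

These are Theorems II.1, III.1, and IV.1. The slow networks need very weak links, so they do not affect the estimates in [1] for nearly noiseless gap junctions.

Both lower bounds rest on one component, which we call a valve. It is built from the graphs of Alon, Moitra, and Sudakov [12]; induced matchings were used earlier for shared channels in [13]. In an undirected network, a protocol can defeat a valve by sending signals back and forth, at the cost of a constant factor in time. We show that this cost compounds when valves are nested. Errors in the nesting are controlled with an idea from indistinguishability amplification [14].

The upper bound uses two themes of [1], pipelining and hub-and-spoke structure. It builds virtual hubs from sparse covers [15] and recursive sparse cuts [16]. Its alternation of elimination and clustering is modeled on Laplacian solvers [17].

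## II. Noisy Model of Information Flow

A network is a graph $G=(V,E)$ of size $|V|+|E|\le n$, in which link $e$ has a *strength* $c_e\in(0,1]$. In each time slot the link carries one symbol $\pm1$, flipped independently with probability $(1-\sqrt{c_e})/2$. An undirected link does this in both directions.

Nodes know the network and have unlimited memory and computation. A *strategy* of a node determines what it sends from what it received in earlier slots. We average errors over a uniform message, so strategies may be taken deterministic. Logarithms are binary, and the divergence $D(\cdot\|\cdot)$ is in nats.

### A. Distance and Delay

Let $t\ne s$ be reachable from $s$.

**Definition II.1.** The *delay* $d^*(s,t)$ is the least number of slots in which some protocol lets $t$ guess a uniform bit held by $s$ with error probability at most $1/10$.

**Definition II.2.** Give the links independent geometric passage times $\xi_e\ge1$ with means $1/c_e$. Let $\tau(s,t)$ be the least total passage time of a path from $s$ to $t$. The *first-passage distance* is
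$$d_F(s,t)=\min\{T:\Pr[\tau(s,t)\le T]\ge 1/2\}.$$

The variable $\tau$ is the flooding time when link $e$ delivers each symbol with probability $c_e$ and otherwise erases it. The binary entropy function satisfies $4p(1-p)\le h(p)\le2\sqrt{p(1-p)}$. Hence the Shannon capacity $C_e$ of our link satisfies $C_e\le c_e\le1-(1-C_e)^2$. Using erasure links of capacity exactly $C_e$ therefore changes $d_F$ by at most a factor of two.

**Proposition II.1** (from [5], [6]). $d_F(s,t)\le d^*(s,t)$.

*Proof.* Unroll $T$ slots of a protocol into a Bayesian network of node states and channel outputs. A link of strength $c$ contracts divergence by the factor $c$ [6, Eq. (16)]. Keep each vertex independently with probability equal to its contraction coefficient. By [6, Theorem 5], the end-to-end coefficient is at most the probability that the source remains connected to the observer. So $t$ learns at most $\Pr[\tau\le T]$ bits about the message. Fano's inequality requires $1-h(0.1)>1/2$ bits. ∎

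**Proposition II.2.** $d^*(s,t)=O(n^2\log n)\,d_F(s,t)$.

*Proof.* Let $T=d_F(s,t)$. With probability at least $3/4$, all links of strength below $1/(4nT)$ have $\xi_e>T$. So some path from $s$ to $t$ avoids them. On each hop of that path, repeat the bit $O(nT\log n)$ times and take the majority. ∎

With edge weights $1/c_e$, Markov's inequality gives $d_F\le2d_B$ for the bottleneck distance $d_B$ of [1]. Once several routes are allowed, $d_B$ can greatly exceed the delay. For example, join $s$ and $t$ through $N$ relays by links of strength $N^{-1/2}$. Then $d_B=2\sqrt N$, while forwarding followed by a majority vote takes constant time.

### B. A Valve That Separates Errors from Erasures

A matching in a graph is *induced* if no other edge joins two of its vertices. We use the following consequence of [12, Theorem 2.21 and the discussion after it]. For all large $N$, there is a bipartite graph with sides $X,Y$ of size $N$ such that:

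- at most $N^{1.95}$ pairs in $X\times Y$ are nonadjacent;
- the edges can be partitioned into at most $N^{1.95}$ induced matchings.

Fix a large integer $T$, and put
$$N=T^{300},\qquad \alpha=T^2/N,\qquad \beta=1/(100T^2).$$

**Definition II.3.** A *valve* has an input node $a$, an output node $b$, and the nodes of $X$ and $Y$. For each matching $z$ it also has *middle nodes* $z$, $z'$, and $p_{xz}$ for every $x$ covered by $z$. It is the union, over all edges $xy$ of all matchings $z$, of the paths
$$a\ \overset{\alpha}{-}\ x\ =\ p_{xz}\ \overset{\beta}{-}\ z\ \overset{1}{-}\ z'\ =\ y\ \overset{\alpha}{-}\ b.\tag{1}$$
A single line is a link of the indicated strength. A double line is a *cable*, to be specified later.

**Lemma II.1.** Suppose cables are *good* with a common probability of at least $1/2$, independently of each other and of the links. With probability $1-O(T^{-2})$, some path (1) has two good cables and four links of passage time one.

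*Proof.* The number of such paths has mean $\mu\ge(N^2/2)\alpha^2\beta/4=T^2/800$. Two paths succeed independently unless they share $x$ or $y$. Given that one succeeds, each of the at most $2N$ dependent paths succeeds with probability at most $\alpha\beta$. The variance is thus at most $\mu(1+2N\alpha\beta)\le2\mu$, and Chebyshev's inequality applies. ∎

Now remove the cables and consider a *single pass* through the valve. It has three stages, each of $\lambda\le T$ slots, and links may be used in both directions.

1. Node $a$ interacts with $X$. Let $U_x$ be the string received by $x$.
2. Each $p_{xz}$ independently draws a strategy from a law that depends only on $U_x$. The middle nodes interact. Let $M_z$ be the string received by $z'$.
3. Each $y$ independently draws a strategy from a law that depends only on the strings $M_z$ of matchings that cover $y$. Node $b$ interacts with $Y$. Let $O$ be everything that $b$ receives.

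All other strategies are fixed but arbitrary.

**Lemma II.2.** In a single pass, changing the strategy of $a$ changes the law of $O$ by at most $T^{-3}$ in total variation.

*Proof.* *Reduction to product laws.* Condition on all symbols sent and received by $a$. The $U_x$ are then independent. The probability that $U_x=u$ is proportional to a product of $2\lambda$ factors of the form $1\pm\sqrt\alpha$. By convexity, it suffices to compare product laws $\prod\mu_x$ and $\prod\tilde\mu_x$ with
$$|\mu_x-\tilde\mu_x|\le\delta\min(\mu_x,\tilde\mu_x),\qquad \delta=O(T\sqrt\alpha)\le 1/2.$$
Write $D[A]$ for the divergence of the law of a variable $A$ under $\mu$ from its law under $\tilde\mu$.

*The output sees few nodes of $Y$.* We use the peeling argument of [6]. Let $W_y$ consist of the strategy of $y$ and the noise on the channel from $b$ to $y$. List the symbols of $O$ in time order, and put $D_j(R)=D[W_R,O_{\le j}]$ for $R\subseteq Y$.

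If $O_j$ comes from $y$, the transmitted symbol is a function of $W_y$ and $O_{<j}$. The chain rule and contraction by $\alpha$ give
$$D_j(R)\le(1-\alpha)D_{j-1}(R)+\alpha D_{j-1}(R\cup\{y\}).$$
Iterating, and then applying data processing, we obtain
$$D[O]\le\mathbb E_R\,D[M_{Z(R)}].\tag{2}$$
Here the random set $R$ contains each $y$ with probability at most $T\alpha$, and $Z(R)$ is the set of matchings that meet $R$.

*A middle node serves few inputs.* Let $P_z(u)$ be the law of $M_z$ given $U=u$. Define
$$\iota_{zx}(u)=\max_{u'_x}D\big(P_z(u'_x,u_{-x})\,\|\,P_z(u)\big).$$
We claim that
$$\sum_x\iota_{zx}(u)\le2T.\tag{3}$$

Fix $u$ and a maximizing $u'_x$ for each $x$. Let $Q_x(v|w)$ be the probability that $z$ receives the string $v$ from $p_{xz}$ while sending it $w$. Let $Q'_x$ be the same kernel for $u'_x$. All these probabilities lie between $((1-\sqrt\beta)/2)^\lambda$ and $((1+\sqrt\beta)/2)^\lambda$, so $Q'_x\le2Q_x$.

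Causality is a linear constraint, so $2Q_x-Q'_x$ is also the kernel of a causal device. We may therefore realize $Q_x$ by letting an independent fair bit $B_x$ choose between $Q'_x$ and $2Q_x-Q'_x$. Then $I(B_x;M_z)\ge\iota_{zx}(u)/2$. Independence gives $\sum_xI(B_x;M_z)\le H(M_z)\le T$, which proves (3).

*Using the induced matchings.* Fix $R$, and let $C$ be the set of $x$ that are nonadjacent to some member of $R$. If $z$ contains an edge $xy$ with $y\in R$, then all other nodes of $X$ covered by $z$ lie in $C$.

For $x\notin C$, let $Z_x$ be the set of matchings that contain an edge from $x$ to $R$. Given $U_C$, the tuple $M_{Z_x}$ is the output of a channel $K_x$ with input $U_x$, and these channels are independent. The remaining strings of $M_{Z(R)}$ depend only on $U_C$ and independent randomness. Hence
$$D[M_{Z(R)}]\le\delta^2|C|+\sum_{x\notin C}\mathbb E_{U_C}D(\mu_xK_x\|\tilde\mu_xK_x).$$

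For an output $m$ of $K_x$, Bayes' rule gives
$$1-\frac{\tilde\mu_xK_x(m)}{\mu_xK_x(m)}=\sum_u\Big(1-\frac{\tilde\mu_x(u)}{\mu_x(u)}\Big)\big(\mu_x(u|m)-\mu_x(u)\big).$$
Bound divergence by $\chi^2$, use $\tilde\mu_xK_x\ge\mu_xK_x/2$, and apply Pinsker's inequality. This yields
$$\mathbb E_{U_C}D(\mu_xK_x\|\tilde\mu_xK_x)\le4\delta^2I(U_x;M_{Z_x}|U_C)\le4\delta^2\sum_{z\in Z_x}\mathbb E\,\iota_{zx}(U).$$
The last step uses convexity of divergence and the independence of the $M_z$ given $U$.

Finally, average over $R$. By (2) and (3),
$$D[O]\le T\alpha\,\delta^2N^{1.95}(1+8T)=O(T^8N^{-0.05})=O(T^{-7}).$$
Pinsker's inequality completes the proof. ∎

**Theorem II.1.** For every large $T$, there is a directed acyclic network of size $O(T^{600})$ with $d_F(s,t)\le6$ and $d^*(s,t)>T$. Consequently $\rho_{\rm dir}(n)=n^{\Theta(1)}$.

*Proof.* Take a valve with $s=a$ and $t=b$. Make each cable a noiseless link, and orient the paths (1) from left to right. Lemma II.1 gives $d_F\le6$. Any protocol of at most $T$ slots is a single pass, so by Lemma II.2 its error probability is at least $(1-T^{-3})/2$. Proposition II.2 gives the upper bound on $\rho_{\rm dir}$. ∎

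## III. Slow Undirected Networks

An undirected valve can be crossed by signals that return along its cables. We make such returns expensive by building each cable from smaller valves. This requires a notion of slowness that survives composition.

### A. Insulating Cables

A cable is now an undirected network with two extra noiseless links, its left and right *ports*, which lead to the outside. Once its strategies are fixed, it is a random device. In each slot it emits a symbol at each port and then reads a symbol at each port.

A *tester* supplies the inputs at both ports, knowing all outputs so far, including those of the current slot. A *program* is a deterministic rule that produces the outputs at one port from the earlier inputs at that same port. A *split device* draws a pair of programs, possibly correlated, and runs one at each port.

**Definition III.1.** A cable is *$(\lambda,\epsilon)$-insulating* if, for every choice of its strategies, there is a split device with the following property. For every tester, the laws of the $\lambda$-slot transcripts with the cable and with the split device differ by at most $\epsilon$ in total variation.

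The next lemma adapts the failure-flag and product arguments of [14].

**Lemma III.1.** Divide time into rounds of $\lambda$ slots. A $(\lambda,\epsilon)$-insulating cable has an exact simulation of the following form, using fresh randomness in each round. At the start of a round it draws a pair of programs, from a law that depends only on its port history. It follows them until the round ends or it declares a *fault*.

Suppose several such simulations have independent randomness, and their surroundings see only their ports. Then, from any initial histories, any $f$ specified pairs (cable, round) are all faulty with probability at most $(2\lambda\epsilon)^f$.

*Proof.* Given the port history, the law of the cable's internal state does not depend on the surroundings. Each state defines new strategies, and hence a split device. Draw the programs from the corresponding mixture of split devices.

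In each slot, let $p$ and $q$ be the conditional laws of the output pair, given the history, for the true cable and for this mixture. If the programs propose $o$, accept it with probability $\min(1,p(o)/q(o))$. Otherwise declare a fault, sample from the normalized measure $(p-q)_+$, and use the true conditional laws for the rest of the round.

Acceptance probabilities depend only on visible symbols. So before a fault the proposal has conditional law $q$, and the output has law $p$. The probability of a fault in a given slot is at most $\mathbb E\|p-q\|_{\rm TV}$. This is at most $2\epsilon$, by the triangle inequality for the transcripts before and after that slot.

For each specified pair, define a process $v$. It equals $2\lambda\epsilon$ before the round starts. From then on, it is the largest conditional probability of a fault in that round that any tester can achieve, given the symbols and faults so far. Reading inputs cannot increase $v$. Emitting outputs preserves its mean, and different cables emit conditionally independently. The product of the $f$ processes is therefore a supermartingale, which gives the bound. ∎

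### B. Gaining One Round

A *block* consists of two valves, from $a$ to $b$ and from $a'$ to $b'$, and two end nodes. One more cable joins $a'$ to $a$, another joins $b'$ to the left end node, and a third joins $b$ to the right end node. The end nodes carry the ports of the block.

Removing all cables leaves eight layers, and cables join only consecutive layers.

| Layer | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| Nodes | left end | $b',Y'$ | middle | $X',a'$ | $a,X$ | middle | $Y,b$ | right end |

A path across the block needs only seven cables. The block nevertheless insulates for eight rounds.

**Lemma III.2.** If its cables are $(\lambda,T^{-605})$-insulating and $\lambda\le T$, then a block is $(8\lambda,3T^{-3})$-insulating.

*Proof.* There are at most $4N^2+3$ cables. By Lemma III.1, a fault occurs within eight rounds with probability $O(T^{-4})$. At a cost of $T^{-3}$, we may let all cables follow their programs throughout. On impossible histories the programs are chosen arbitrarily.

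Use independent random seeds for the noise of each layer in each round, and for each draw of programs. Given the seeds, influence moves at most one layer per round. In particular, the left input cannot affect layer $i$ before round $i+1$.

Define a split device by drawing all the seeds. Its right program simulates the block with the left input held at $+1$, and its left program is defined symmetrically. With the same seeds and tester, the block and this device have identical transcripts for seven rounds. In round eight they can differ only through the programs $\Pi_L,\Pi_R$ that the outermost cables present to the end nodes.

Let $\Omega_R$ consist of the following seeds, for $i=4,5,6$:

- the noise of layer $i$ in round $i+1$;
- the draws for round $i+2$ in the cables between layers $i$ and $i+1$.

Let $\Omega_L$ be its mirror image. The seeds $\Omega_R$ cannot affect the right port before round eight, or the left port before round nine. Condition on the tester's randomness and on all seeds outside $\Omega_L\cup\Omega_R$. This fixes the first seven rounds of the transcript. In both devices, $\Pi_R$ is now a function of $\Omega_R$ alone, and $\Pi_L$ is a function of $\Omega_L$ alone.

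For $i=4,5,6$, the state of layer $i$ at the start of round $i+1$ is fixed and does not depend on the left input. The same holds for the programs that it meets on its right during that round. Absorb these into the node strategies. Layers $4,5,6$ in rounds $5,6,7$ then perform a single pass through the right valve.

The left input enters this pass only through the program that the central cable presents to $a$. That is a change in the strategy of $a$. Since $\Pi_R$ is drawn from a law determined by $O$, Lemma II.2 shows that its laws in the two devices differ by at most $T^{-3}$. The same holds for $\Pi_L$, which is conditionally independent of $\Pi_R$. ∎

### C. Reducing the Leak

The error in Lemma III.2 is too large for the lemma to be applied again. A series connection reduces it while giving up only a small fraction of the delay.

**Lemma III.3.** Let $f\ge1$ and $g>5f^2$ be integers. A series of $g$ cables that are $(\lambda,\epsilon)$-insulating, with consecutive ports identified, is
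$$\big((g-5f^2)\lambda,\ 5(2g^3\lambda\epsilon)^f\big)\text{-insulating}.$$

*Proof.* Put $\epsilon'=2\lambda\epsilon$, and assume $\epsilon'\le1$. Simulate every cable exactly, as in Lemma III.1. Let $A$ be the run with the tester. Let $B$ use the same seeds and right inputs as $A$, with the left input held at $+1$. Given the seeds, $B$ defines a program for the right port. Its mirror image defines one for the left port, and together they form a split device. It suffices to bound the probability that their outputs differ from those of $A$.

For each round and each interval $I\subseteq\{1,\dots,g-1\}$ of cables, consider an isolated experiment. Start from the state of $B$ at the beginning of the round, and use the same seeds. Make the neighbors of $I$ follow their programs without faults, with left input $+1$ if $1\in I$. Let $E_I$ be the event that all cables of $I$ are faulty in this experiment.

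The tester plays no part in the experiment. So, given all earlier rounds, $\Pr[E_I]\le\epsilon'^{|I|}$. We exclude three events:

1. Run $A$ has at least $f$ faults. This has probability at most $(g^2\epsilon')^f$.
2. Some $E_I$ with $|I|\ge f$ occurs. This has probability at most $g^3\epsilon'^f$.
3. At least $f$ rounds contain an event $E_I$. This has probability at most $(g^3\epsilon')^f$.

Number the ports $0,\dots,g$, so that cable $i$ lies between ports $i-1$ and $i$. The *front* is the largest port at which $A$ and $B$ have differed, or $0$ if there is none. It advances by at most one per slot. Suppose it reaches $g-f$, and stop at that slot.

The last $f$ cables have behaved identically in both runs, so one of them has had no fault in $B$. In any round, take a maximal interval $I$ of cables that are faulty in $B$ by the stopping time, and suppose it meets $\{1,\dots,g-f\}$. Then $I$ omits cable $g$, and its neighbors followed their programs. Hence $E_I$ occurs. Such intervals therefore have length less than $f$ and appear in fewer than $f$ rounds.

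If a round starts with the front at $j$, cables $j+2,\dots,g$ draw the same programs in both runs. The front can pass one of them in that round only if it is faulty in $A$ or $B$. Two faulty intervals of $B$ that the front meets in the same round are separated by a fault of $A$. So the front meets fewer than $2f$ such intervals in all.

Beyond one step per round, the front thus advances by at most $f+2f^2\le3f^2$. In $g-5f^2$ rounds it reaches at most $g-2f^2<g-f$, a contradiction. The right outputs therefore agree. For the left outputs, we also exclude the mirror images of events 2 and 3. ∎

**Theorem III.1.** For every large $k$, there is an undirected network of size $2^{O(k^2)}$ with
$$d^*(s,t)\ge\tfrac16(15/14)^k\,d_F(s,t).$$
Consequently $\rho_{\rm und}(n)\ge2^{\Omega(\sqrt{\log n})}$.

*Proof.* Put $f=605$, $g=80f^2$, $\lambda_j=(7.5g)^j$, and $T=\lambda_k$. A level-$0$ cable is one node with two ports, and it is $(1,0)$-insulating. A level-$(j+1)$ cable is a series of $g$ blocks made from level-$j$ cables.

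By induction, a level-$j$ cable is $(\lambda_j,T^{-605})$-insulating for every $j\le k$. Indeed, Lemmas III.2 and III.3 give duration $8(g-5f^2)\lambda_j=\lambda_{j+1}$ and error at most $5(48g^3T^{-2})^{605}\le T^{-605}$.

Attach $s$ and $t$ to the ports of a level-$k$ cable. The size is $(O(T^{600}))^k=2^{O(k^2)}$. With a split device in place of the cable, the view of $t$ would be independent of the message. Hence $d^*(s,t)>T$.

For the passage time, put $\ell_0=0$ and $\ell_{j+1}=g(7\ell_j+23)$, so that $\ell_k\le4(7g)^k$. Call a level-$j$ cable good if the passage time between its end nodes is at most $\ell_j$. Let $q_j$ be the probability that it is not good, so $q_0=0$. A path across a block uses seven cables, their fourteen ports, and eight other links. While $q_j\le1/2$, Lemma II.1 gives
$$q_{j+1}\le g\big(3q_j+O(T^{-2})\big).$$
Thus $q_j=O((3g)^jT^{-2})=o(1)$ for all $j\le k$. It follows that $d_F(s,t)\le\ell_k+2\le6(7g)^k$. ∎

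## IV. Fast Protocols for Undirected Networks

We now show that Theorem III.1 is nearly the worst case. The network is undirected, and we may take the size bound $n$ to be large. The notation $\tilde O$ hides a fixed power of $\log n$.

Fix a positive integer $T$, and put
$$\theta=2^{-\sqrt{\log n\log\log n}},\qquad L=\lceil3\log n\rceil,\qquad x_0=\lceil T/n\rceil.$$
A *scale* is a power of two between $1$ and $n^2$. For a link $e$ and a scale $x$, let
$$p(e,x)=2\Pr[\xi_e\le x_0x]\le2c_ex_0x.$$

### A. Pipelined Circuits

**Definition IV.1.** A *circuit* is a directed acyclic multigraph whose vertices, called gates, are placed at nodes. Each arc $w$, called a wire, has a weight $m_w\ge0$ and is of one of two kinds:

- a local wire stays at one node and has length $0$;
- any other wire follows a link $e$, has a scale $x_w$ as its length, and satisfies $m_w\le\theta^{-2}p(e,x_w)$.

The weight of a path is the product of its wire weights. The *gain* $\Gamma(g,h)$ is the total weight of paths from $g$ to $h$, with $\Gamma(g,g)=1$. The *depth* is the greatest length of a path. The *congestion* is the greatest number of wires on one link.

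**Lemma IV.1.** Suppose a circuit has depth at most $R$, where $1\le R\le n^2$, congestion at most $Q\le n$, and all gains at most $B$. Suppose it has gain $1$ from a gate $g_s$ at $s$ to an output gate at each node of a set $S$. Then all nodes of $S$ can learn the bit held by $s$, with joint success probability at least $0.9$, in $\tilde O(x_0RQB^2\theta^{-2})$ slots.

*Proof.* Round $R$ up to a power of two. Put $\gamma_g=\Gamma(g_s,g)$, and delete gates with $\gamma_g=0$. Let $\ell(g)$ be the greatest length of a path ending at $g$. For $\ell<\ell'$, let $\nu(\ell,\ell')$ be the largest power of two that divides an integer in $(\ell,\ell']$. Put $\nu(\ell,\ell)=1$. Note that $\nu(\ell,\ell')>(\ell'-\ell)/2$.

Each gate computes a real sequence $F_g$ indexed by $0,\dots,R-1$. The sequence at $g_s$ is constant and equals the message $\zeta=\pm1$. Let $A_\nu$ average a sequence over aligned groups of $\nu$ indices, so that $A_\nu A_{\nu'}=A_{\max(\nu,\nu')}$. For a wire $w$ from $w^-$ to $w^+$, put $\nu_w=\nu(\ell(w^-),\ell(w^+))$. The intended recursion is
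$$F_h=\sum_{w:\,w^+=h}m_w\big(A_{\nu_w}F_{w^-}+Z_w\big),\tag{4}$$
where $Z_w$ is transmission noise and vanishes on local wires.

A wire along $e$ sends each group average as follows. Clip the average to a value $y\in[-M,M]$, where $M=2\sqrt{B\gamma_{w^-}}$. Send $\kappa x_0\nu_w$ independent signs of mean $y/M$, with $\kappa$ chosen below. The receiver multiplies the mean of the received signs by $M/\sqrt{c_e}$. Its error about $y$ defines $Z_w$ on that group. This error is an average of martingale differences bounded by $2M/\sqrt{c_e}$.

With these errors, the solution of (4) is
$$F_h=\gamma_h\zeta+\sum_wm_w\Gamma(w^+,h)\,A_{\nu(\ell(w^-),\ell(h))}Z_w.$$
At any index, the squared bounds on the martingale differences sum to at most
$$\frac{64B^2}{\theta^2\kappa}\sum_w\gamma_{w^-}m_w\Gamma(w^+,h)\frac{x_w}{\ell(h)-\ell(w^-)}\le\frac{64B^2}{\theta^2\kappa}\gamma_h(1+\ln R).$$
The sums run over nonlocal wires that lead to $h$. For the inequality, expand over paths from $g_s$ to $h$; along each path the fractions are bounded by a harmonic sum.

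Take $\kappa=\tilde O(B^2\theta^{-2})$ large enough. By Azuma's inequality, with probability at least $0.9$, we have $|F_h-\gamma_h\zeta|\le\sqrt{\gamma_h}/2$ at every index of every output gate and every tail of a nonlocal wire. Since $\gamma_h\le B$, induction shows that no clipping then occurs. So the protocol follows (4), and every output has the sign of $\zeta$.

It remains to schedule the transmissions. Use periods of $\kappa x_0Q$ slots, giving each wire $\kappa x_0$ symbols per period. Put $\sigma(\ell)=2\sum_{j=1}^{\ell}\nu(j-1,j)$, which is $\tilde O(R)$ for $\ell\le R$. Wire $w$ sends group $i\ge0$ in the $\nu_w$ periods after time $(i+1)\nu_w+\sigma(\ell(w^-))$. Since $\sigma(\ell(w^+))\ge\sigma(\ell(w^-))+2\nu_w$, induction shows that entry $u$ of $F_g$ is available by time $u+\sigma(\ell(g))$. ∎

### B. Hub-and-Spoke Architecture

**Definition IV.2.** A *hub* is a set $X$ of nodes together with a circuit. The circuit has a root, which every gate can reach, and a terminal gate at each node of $X$. Each terminal has gain $1$ to the root. Let $\delta(X)$ be the larger of $1$ and the depth. The hub is *$B$-bounded* if gains from terminals and gains to the root are at most $B$, and all gains are at most $B^2$.

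A *layout* is a circuit in which hubs may take the place of gates, with wires attached at any of their nodes. Its gains are computed by treating hubs as gates. To *expand* a layout, replace each hub by its circuit followed by the reversed circuit, with the two roots identified. Reversal is possible because links are undirected. The depth of a layout includes $2\delta(X)$ for each hub on a path, and its congestion is that of its expansion.

Expansion preserves gains between the vertices of a layout. Starting or ending inside a $B$-bounded hub contributes a further factor of at most $B$. We thus have the following rule.

> **(H)** Suppose a layout uses $B$-bounded hubs, has all gains at most $4$, and has gain $1$ to one fixed vertex from an ordinary gate at each node of $X$. Then its expansion, restricted to the gates that reach this vertex, makes $X$ a $4B$-bounded hub.

For a family $\mathcal H$ of hubs, form the graph that joins each $X\in\mathcal H$ to each of its nodes by an edge of length $\delta(X)$. Let $d_{\mathcal H}$ be its metric. A rooted tree in this graph is a layout with local wires of weight $1$. By (H), it gives a hub of depth at most twice its radius.

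**Definition IV.3.** A *bundle of scale $\Delta$* is a layout of depth at most $\Delta$, with a source gate and a sink gate at each node. Its other vertices are hubs, called *relays*. Every wire follows a link and has weight exactly $p(e,x_w)$. A *route* is a path from a source to a sink, and it must have at most $L$ wires. We also require that:

- the total gain from all sources to any relay is at most $\theta$;
- the total gain from any relay to all sinks is at most $\theta$;
- the gain between any two relays is at most $1$.

The *mass* of a bundle is the total weight of its routes.

Bundles of scale at most $\Delta$ can be united into one of scale $\Delta$ by identifying corresponding sources and sinks. We can also *filter* a bundle by a deterministic automaton with $q$ states that reads a route. The product with the automaton retains exactly the accepted routes. It does not increase gains, and it multiplies congestion by at most $q$.

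For the next two lemmas, take a bundle of scale $\Delta$ and mass $m\le n^2$. Take also $K$ hubs of depth at most $\Delta$, called *anchors*. Each node at which a route starts or ends is assigned to one anchor that contains it. All hubs involved are $B$-bounded, and the total congestion is at most $Q$.

**Lemma IV.2.** There are at most $n$ new hubs, which are $4B$-bounded and have depth $\tilde O(\Delta)$ and total congestion $\tilde O(Q)$, with the following property. The routes whose two ends do not share a new hub have total weight at most $m/(16L)+K\theta^2$.

*Proof.* We maintain disjoint groups of anchors and relays, starting with a single group. A route is *kept* if its end anchors and its relays all lie in one group. Let $W(C,C')$ be the kept weight from $C$ to $C'$ plus that from $C'$ to $C$. Put $d(C)=\sum_{C'}W(C,C')$, and let the volume of a set be its total degree. Repeat two operations, giving priority to the first.

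1. Remove an anchor with $d(C)<\theta^2$. All such removals together lose weight at most $K\theta^2$.
2. Split a group if a set $S$ of its anchors has at most half its volume and $W(S,\bar S)<\phi\operatorname{vol}(S)$. Put each relay on the side that receives more of its gain to sinks within the group.

A route lost in a split has a first vertex on the side opposite to its start. At least half the weight continuing from that vertex ends on that side. So the loss is at most $2W(S,\bar S)$. Charge it to the anchors of $S$ in proportion to degree. Each anchor is charged $O(\log n)$ times, since the volume of its group halves each time. A suitable $\phi=\Omega(1/(L\log n))$ makes the total loss from splits at most $m/(16L)$.

In a final group, let $P$ be the lazy random walk with weights $W$, and let $\pi$ be its stationary law. The conductance bound of Sinclair and Jerrum [18] gives
$$|P^j(C,C')/\pi(C')-1|\le(1-\phi^2/8)^j/\min\pi.$$
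Since $\min\pi\ge\theta^2/(2n^2)$, this is at most $1/2$ for all $j\ge J$, where $J=\tilde O(1)$. Let $o$ maximize $\pi$, so $\pi(o)\ge1/n$. Put $J'=J\lceil\log n\rceil$ and $\eta=\pi(o)^{-1/J'}$. Then $\eta^J\le2$. Treating $j\le J$ and $j>J$ separately, we get
$$\eta^jP^j(C,C')\le2\quad(0\le j\le J'),\qquad \eta^{J'}P^{J'}(C,o)\ge1/2.\tag{5}$$

Form a layout with copies $(C,j)$ of the anchors for $0\le j\le J'$. Between consecutive layers, insert the kept part of the bundle and its reversal, merging sources and sinks into their assigned anchors. Multiply wires leaving $(C,j)$ by $\eta\theta/(2d(C))\le1/\theta$. Multiply wires entering layer $j+1$ by $1/\theta$. Then add a local wire of weight $\eta/2$ from $(C,j)$ to $(C,j+1)$.

The gain matrix between consecutive layers is $\eta P$. Each relay has total gain at most $1$ from the preceding layer, and at most $1$ to the next. Join each assigned node to its anchor in layer $0$ by a local wire, weighted so that its gain to $(o,J')$ is $1$. By (5), this weight is at most $2$, and all gains are at most $4$. Rule (H) gives one new hub for each group. ∎

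Applying this lemma repeatedly to the lost routes would double the congestion each time. The next lemma avoids that by always filtering the original bundle.

**Lemma IV.3.** There are $\tilde O(n)$ new hubs, with the same bounds on gains, depth, and congestion as in Lemma IV.2, and a *leftover* bundle that consists of some of the routes. The leftover has congestion at most $2Q$ and mass at most $\theta m+16LK\theta^2$. The ends of every other route are at distance $\tilde O(\Delta)$ through the new hubs.

*Proof.* Call wires and relays *elements*, and let $\mu(a)$ be the weight of the routes through an element $a$. Initially all elements are active. Let $\Psi$ be the sum of $\mu(a)$ over active elements, so initially $\Psi\le2Lm$.

Filter the original bundle to the routes that contain an active element. This takes two states and leaves mass at most $\Psi$. Apply Lemma IV.2. Deactivate each element for which more than $3/4$ of the weight through it has both ends in a common new hub. A route has at most $2L$ elements, so the new value of $\Psi$ is at most
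$$8L\big(\Psi/(16L)+K\theta^2\big)=\Psi/2+8LK\theta^2.$$
After $O(\log n)$ repetitions, the routes that still contain an active element form the required leftover.

Consider any other route, from $u$ to $v$ through relays $z_1,\dots,z_j$. For a route through $z$ drawn in proportion to weight, the start and the end are independent. Let $\sigma_z$ and $\pi_z$ be their laws, and let $\mathbf 1_u$ be the point mass at $u$. Each consecutive pair in
$$\mathbf 1_u,\ \pi_{z_1},\ \sigma_{z_1},\ \pi_{z_2},\ \dots,\ \sigma_{z_j},\ \mathbf 1_v$$
consists of the start law and the end law of an inactive element. Independent samples from the two laws therefore share a new hub with probability above $3/4$.

Suppose one of these laws gives mass above $1/2$ to a ball around $u$. Then some point of that ball shares a new hub with a sample from the next law with probability above $1/2$. So the next law gives mass above $1/2$ to the ball enlarged by $\tilde O(\Delta)$. After fewer than $2L$ steps, the ball contains $v$. ∎

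### C. Constructing the Hubs

We maintain a family $\mathcal H$ of hubs and one bundle of each scale. Let $\Phi$ be their total mass, and let $\mathcal R_\Delta$ be the union of the bundles of scale at most $\Delta$. Initially $\mathcal H$ is empty, and the bundle of scale $x$ has one wire of length $x$ for each direction of each link. Thus $\Phi\le n^2$.

We use the sparse cover theorem of Awerbuch and Peleg [15]. In a weighted undirected graph with $n^{O(1)}$ vertices, for every $\Delta$, there are rooted trees of radius $O(\Delta\log n)$ such that each ball of radius $\Delta$ lies in some tree and each vertex lies in $O(\log n)$ trees.

**Algorithm 1.** Repeat the following phase $r=\lceil6\log n/\log(1/\theta)\rceil$ times.

1. *Cover.* Apply the sparse cover theorem to the graph of $\mathcal H$ at every scale. Turn the trees into hubs, called *cells*. Each node lies in at most $\omega=O(\log^2n)$ cells. A cell is *light* if the routes with an end in it have total weight at most $\theta/\omega$. Otherwise it is *heavy*.
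2. *Join.* For each $\Delta$, form a chain of two copies of $\mathcal R_\Delta$ and a chain of three copies. Between consecutive copies, place the light cells of depth at most $\Delta$. A wire at an intermediate sink or source is reattached, in one copy each, to all of these cells that contain its node. Filter both chains to routes with at most $L$ wires, and give them scale $8\Delta$.
3. *Absorb.* For each $\Delta$, take the heavy cells of depth at most $\Delta$ as anchors. Apply Lemma IV.3 to the routes of $\mathcal R_\Delta$ whose two ends lie in anchors. Add the new hubs to $\mathcal H$.
4. *Replace.* The new bundles are the unions, scale by scale, of the chains and the leftovers. Discard those of scale above $n^2$.

**Lemma IV.4.** Algorithm 1 maintains valid bundles and ends with $\Phi\le1/n$. Its hubs are $\theta^{-O(1)}$-bounded and have total congestion $\theta^{-O(1)}$.

*Proof.* A chain has depth at most $7\Delta$. Suppose each source of one copy in a chain is fed with gain at most $1$. Then each relay of that copy receives at most $\theta$, and each following cell receives at most $\theta/\omega$. So each source of the next copy is fed at most $\theta$.

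Starting from the first copy, this proves the first condition of Definition IV.3, and it bounds the mass of the chain by $\theta\Phi$. The second condition is symmetric. For the third, a cell feeds each source of the next copy at most $1$. A relay inside a copy has gain at most $\theta$ to each following cell, so it feeds each source of the next copy at most $\omega\theta\le1$.

There are at most $2\omega^2\Phi/\theta$ heavy cells, so the leftovers have mass $\tilde O(\theta)\Phi$. A phase therefore multiplies $\Phi$ by at most $\tilde O(\theta)\le\sqrt\theta$, and $r$ phases leave $\Phi\le1/n$.

Each phase multiplies the bound $B$ by at most $16$ and the total congestion by $\tilde O(1)$. Finally, $(\log n)^{O(r)}=\theta^{-O(1)}$. ∎

**Lemma IV.5.** When Algorithm 1 ends, every pair with $d_F(s,t)\le T$ satisfies
$$d_{\mathcal H}(s,t)\le\theta^{-O(1)}\min(n,T).$$

*Proof.* The algorithm does not depend on the passage times. Call a sequence of wires *open* if they follow distinct links and each satisfies $\xi_e\le x_0x_w$. A route with $j$ wires is open with probability at most $2^{-j}$ times its weight.

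An *itinerary* is a sequence of routes from the current bundles whose combined sequence of wires is open. Its *gaps* run from $s$ to the first route, between consecutive routes, and from the last route to $t$. Its cost is the sum of the scales of its routes and the $d_{\mathcal H}$-lengths of its gaps. The empty itinerary has cost $d_{\mathcal H}(s,t)$.

We exclude the following events:

- In some phase, an open route has an end in a light cell that contains $s$ or $t$. This has probability at most $2r\theta$.
- In some phase, the filter in step 2 removes an open route. This has probability at most $r2^{-L}n^2\le r/n$.
- The final bundles contain an open route. This has probability at most $1/n$.

These probabilities sum to less than $1/2$. So we can fix passage times with $\tau(s,t)\le T$ for which none of the events occurs.

Take a fastest path, and give each of its links the least scale that makes it open. This is an initial itinerary of cost at most $3\min(n,T)$. We show that each phase turns an itinerary into one whose cost is larger by a factor $\tilde O(1)$. All costs then stay below $n^{3/2}$, so the scales we need are available.

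An empty itinerary needs no change. Otherwise, put the ends of each gap, of length $d$, in a common cell of depth $O((1+d)\log n)$. The first and last of these cells are heavy, by the first exclusion. Cut the itinerary at all heavy cells.

A piece with at least two routes can be divided into consecutive pairs and triples. Each becomes one route of a chain, with $\Delta$ the least scale that bounds its route scales and inner cell depths. It survives the filter by the second exclusion.

For a piece with one route, let $\Delta$ be the least scale that bounds the scale of the route and the depths of its two heavy cells. By Lemma IV.3, either the route belongs to the leftover of scale $\Delta$, or its ends are now at distance $\tilde O(\Delta)$. In the second case, drop it.

Each old route and gap is charged $O(1)$ times, and old distances do not increase. The new wires form a subsequence of the old ones, so they are open. This proves the claim about one phase. By the third exclusion, the final itinerary is empty, and its cost is $d_{\mathcal H}(s,t)$. ∎

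**Theorem IV.1.** In an undirected network of binary symmetric links with size at most $n$, a node $s$ can send one bit to all nodes $t$ with $d_F(s,t)\le T$, with joint success probability at least $0.9$, in
$$2^{O(\sqrt{\log n\log\log n})}\,T$$
slots. Together with Theorem III.1, this gives $\rho_{\rm und}(n)=2^{(\log n)^{1/2+o(1)}}$.

*Proof.* By Lemma IV.5, a shortest-path tree from $s$ in the graph of $\mathcal H$ reaches all these nodes within radius $\theta^{-O(1)}\min(n,T)$. Turn the tree into a hub, and follow its circuit by the reversed circuit. The result has gain $1$ from $s$ to each destination. By Lemma IV.4, its gains and congestion are $\theta^{-O(1)}$. Apply Lemma IV.1, and note that $x_0\min(n,T)\le2T$. ∎

## V. Conclusion

Topology and link capacities determine the throughput of a network, but they do not determine its delay, even for one bit. In the worst case, replacing erasures by errors costs a polynomial factor in directed networks and a factor $2^{(\log n)^{1/2+o(1)}}$ in undirected ones. Speed limits for networks of weak links therefore depend on the kind of noise and on whether links are reciprocal.

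A factor $\sqrt{\log\log n}$ remains between our two exponents for undirected networks. We have not optimized the exponent for directed networks, and we have not treated long messages.
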